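# On the dependence of long-step primal-dual centering on the width of the neighborhood

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified long-step shrinking-neighborhood algorithm of González-Lima, Tapia, and Potra approaches the analytic center of the solution set of a linear program through a sequence of centering phases. A phase takes Newton steps toward a fixed target, with an exact line search that keeps every complementarity product at least $\gamma$ times the average. The known bounds on the length of a phase are proportional to $1/\gamma$. We show that this exponent cannot be lowered in any bound that is polynomial in the dimension. For each fixed centering parameter and each sufficiently small $\gamma$, we construct a linear program with real data and $\mathrm{polylog}(1/\gamma)$ variables on which one phase, started on the central path, takes at least $1/(\gamma\,\mathrm{polylog}(1/\gamma))$ steps. In contrast, when the number $n$ of variables is fixed and the step-lengths lie in $[0,1]$, the exponent improves to $1-2^{-n-1}$.

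## 1 Introduction

Long-step primal-dual methods for linear programming keep their iterates in a wide neighborhood of the central path, where no product $x_iz_i$ is smaller than $\gamma$ times the average product. A small $\gamma$ is attractive because it seldom interferes with the line search. However, the standard complexity bounds contain the factor $1/\gamma$; see Kojima, Mizuno, and Yoshise [8], Mizuno, Todd, and Ye [11], and Chapter 5 of Wright [13].

González-Lima, Tapia, and Potra [6] use this neighborhood in their Modified Long-Step Shrinking-Neighborhood (LSSN) algorithm. The algorithm reduces its target by a fixed factor $\sigma$ and then takes Newton steps until a proximity measure is at most $\beta$. Their Lemma 5.6 bounds such a centering phase by $O(n^2/\gamma)$ steps in general, and by $O(n/\gamma)$ steps from a well-centered point, for fixed $\sigma$ and $\beta$. In this work we ask how far the dependence on $\gamma$ can be improved.

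There is a reason to expect an improvement. A step as short as $\gamma$ needs very small products, and short steps increase the sum of the small products. A phase of about $1/\gamma$ steps must therefore make the same few products small again and again.

The lower bounds known to us do not address this question. Todd and Ye [12] proved that certain long-step methods can need $\Omega(n^{1/3})$ iterations to reduce the gap by a constant factor. Deza, Nematollahi, and Terlaky [4] constructed central paths with almost $\sqrt n$ sharp turns. Allamigeon, Benchimol, Gaubert, and Joswig [1] obtained an exponential bound over a doubly exponential range of the gap, and their approach was developed further in [2] and [3]. These last results count the segments of an arbitrary polygonal curve in the neighborhood. Such a count cannot increase when the neighborhood is widened, and it is $O(\sqrt n)$ for a constant reduction of the gap from a central point.

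We prove that one centering phase, started exactly on the central path, can take $\gamma^{-1}(\log(1/\gamma))^{-C}$ steps on a problem with $(\log(1/\gamma))^{C}$ variables (Theorem 5.1). Here $C$ is an absolute constant, $\sigma$ is arbitrary but fixed, $\gamma$ is sufficiently small, and the data are real numbers. Thus widening the neighborhood can turn a phase of $O(n)$ steps into one of $2^{n^{\Omega(1)}}$ steps. We also prove that the expected improvement does occur in fixed dimension, for step-lengths in $[0,1]$ (Theorem 5.2).

The example makes the Newton iteration run a binary counter. Recursions of this kind go back to Klee and Minty [7], and Friedmann [5] used explicit counters against strategy improvement. We write down the iterates first and fit the problem to them afterwards, as Mascarenhas [10] did for the BFGS method.

Section 2 fixes the notation and Section 3 describes the algorithm. The iteration sequence is constructed in Section 4. The two complexity bounds are proved in Section 5, and Section 6 contains concluding remarks.

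## 2 Preliminaries and Notation

We work with the linear program

$$\text{minimize } c^Tx \quad\text{subject to } Ax=b,\ x\ge 0, \tag{1}$$

where $x\in\mathbf R^n$ and $A$ has full row rank. A pair $(x,z)$ is strictly feasible if $Ax=b$, $z\in c+\mathrm{range}(A^T)$, and $x,z>0$. Let $e=(1,\dots,1)^T$, $w_i=x_iz_i$, and $\bar w=x^Tz/n$. The pair is on the central path if $w=\bar we$. The wide neighborhood is

$$\mathcal F_\gamma=\{(x,z)\text{ strictly feasible}:\ \min_i w_i\ge\gamma\bar w\}.$$

Norms are Euclidean and $\log$ has base 2.

The Newton direction for a target $\mu>0$ is the unique solution of

$$A\Delta x=0,\qquad \Delta z\in\mathrm{range}(A^T),\qquad z_i\Delta x_i+x_i\Delta z_i=\mu-w_i .$$

After scaling we may take $\mu=1$. Put $h_i=\Delta x_i\Delta z_i$. The products after a step of length $\theta$ satisfy

$$w(\theta)=(1-\theta)w+\theta e+\theta^2h,\qquad e^Th=0,\qquad h_i\le\frac{(1-w_i)^2}{4w_i}. \tag{2}$$

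Since $\|h\|$ is at most twice the sum of the positive $h_i$, it follows that

$$\|h\|\le\frac{\|w-e\|^2}{2\min_i w_i}. \tag{3}$$

We also have

$$w_i(\theta)-\gamma\bar w(\theta)=(1-\theta)(w_i-\gamma\bar w)+\theta(1-\gamma)+\theta^2h_i. \tag{4}$$

We will use the Poincaré–Miranda theorem (see Kulpa [9]): *continuous functions $f_1,\dots,f_d$ on a box in $\mathbf R^d$ have a common zero if each $f_i$ is positive on one of the two faces orthogonal to the $i$th axis and negative on the other.*

## 3 Algorithm

The following is one outer iteration of Algorithm 5.2 in [6].

**Algorithm 3.1 (Centering phase of the Modified LSSN algorithm)** *Given $\sigma,\beta\in(0,1)$, $\gamma\in(0,2-\sqrt2]$, and $(x,z)\in\mathcal F_\gamma$:*

(0) *Set $\mu=\sigma\bar w$.*

(1) *If $\|w/\mu-e\|\le\beta$, stop.*

(2) *Compute the Newton direction for the target $\mu$.*

(3) *Choose $\theta$ to minimize $\|w(\theta)/\mu-e\|$ subject to $(x,z)+\theta(\Delta x,\Delta z)\in\mathcal F_\gamma$.*

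(4) *Take this step and go to (1).*

No further restriction is placed on $\theta$ in [6]. We speak of the *damped version* if $\theta$ is confined to $[0,1]$. Our lower bound holds for both versions.

## 4 Construction of the Iteration Sequence

Throughout this section $\sigma$ is fixed, $\mu=1$, and $J$ is a sufficiently large integer. Constants implied by $O$, $\Omega$, and $\asymp$ depend only on $\sigma$. A quantity is *polynomially bounded* if its absolute value is at most $J^C$ for an absolute constant $C$. Subscripts denote nodes of a graph rather than coordinates.

The coordinates come in three groups. The *registers* hold the state of the counter. The *motor* makes the primal and dual displacements orthogonal and stops each step at the boundary of $\mathcal F_\gamma$. A third group connects the sequence to the central path.

### 4.1 Strands

Consider a directed graph in which each node $u$ has a step-length $\theta_u\in(0,1]$. A *strand* assigns positive numbers $x_v,z_v$, with product $w_v$, to the nodes so that on every edge $u\to v$

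$$x_vz_u+z_vx_u=s_u:=(2-\theta_u)w_u+\theta_u. \tag{5}$$

This is the Newton equation for a single coordinate. We regard a walk as a path with one node for each visit, so a strand on a graph induces a strand on each of its walks.

For a finite family of strands define

$$Q(k,l)=\sum (x_k-x_l)(z_k-z_l),$$

where the sum is over the family. By (5), a family of $d$ strands satisfies

$$Q(u,v)=\sum w_v-(1-\theta_u)\sum w_u-d\theta_u\qquad\text{on every edge }u\to v. \tag{6}$$

The first lemma reduces our task to making $Q$ vanish. The doubling in its proof is the usual passage to a self-dual problem; compare Ye, Todd, and Mizuno [14].

**Lemma 4.1** *Suppose that $Q\equiv0$ for a family of $d$ strands on a path $0,1,\dots,K$. Collect their values in vectors $x_k,z_k\in\mathbf R^d$, and put $\xi_k=(x_k,z_k)$ and $\zeta_k=(z_k,x_k)$. Then there is a problem (1) with $2d$ variables for which every $(\xi_k,\zeta_k)$ is strictly feasible, and the Newton step of length $\theta_k$ leads from it to $(\xi_{k+1},\zeta_{k+1})$.*

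**Proof.** We have $(\xi_k-\xi_0)^T(\zeta_l-\zeta_0)=Q(k,0)+Q(l,0)-Q(k,l)=0$. Let the rows of $A$ be a basis for the span of the vectors $\zeta_l-\zeta_0$, and let $b=A\xi_0$ and $c=\zeta_0$. All the pairs are strictly feasible. By (5), the difference of two consecutive pairs, divided by $\theta_k$, solves the Newton system. $\square$

We build strands in two ways. If $z$ is prescribed, then (5) reads

$$x_v=(2-\theta_u-z_v/z_u)\,x_u+\theta_u/z_u. \tag{7}$$

If the products are prescribed, then the cross products $x_vz_u$ and $z_vx_u$ must be the roots of $\lambda^2-s_u\lambda+w_uw_v$. These roots are real and positive provided that

$$w_v\le\theta_u\qquad\text{or}\qquad 4w_uw_v\le\theta_u^2, \tag{8}$$

because $s_u\ge w_u+\theta_u$. We may choose which cross product *leads*, that is, equals the larger root $\lambda\in[s_u/2,s_u]$. The ratio $x_v/x_u$ is $\lambda/w_u$ if $x_vz_u$ leads, and $w_v/\lambda$ if $z_vx_u$ leads.

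### 4.2 The registers

Let

$$p=J^{12},\qquad t_j=2^{j-J}J^{-3},\qquad M_j=2^{j-J}p=J^{15}t_j .$$

A *block* is a directed path with 182 edges. The graph $G$ has distinguished nodes $D_j,U_j$ for $1\le j\le J$, and one block, the *floor*, from $D_1$ to $U_1$. For each $j<J$ it also has

- a *descent* of $J$ consecutive blocks from $D_{j+1}$ to $D_j$;
- a *return* of one block from $U_j$ to $D_j$;
- an *ascent* of $J+1$ consecutive blocks from $U_j$ to $U_{j+1}$.

These blocks have level $j$, and the floor has level 1. Edges of level $j$ have step-length $t_j$, except that the first edge of the descent has step-length $3t_j/2$. We set $\theta_{U_J}=t_J$. The two successors of $U_j$ are called *siblings*.

The graph has $O(J^2)$ nodes and no undirected cycle with fewer than 364 edges. On every edge $u\to v$,

$$\theta_v/2\le\theta_u\le 3\theta_v/2. \tag{9}$$

Define walks $\mathcal W_j$ from $D_j$ to $U_j$ by taking $\mathcal W_1$ to be the floor and

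$$\mathcal W_{j+1}=\text{descent},\ \mathcal W_j,\ \text{return},\ \mathcal W_j,\ \text{ascent}.$$

The walk $\mathcal W_J$ has more than $2^J$ edges. The sum $T_j$ of the step-lengths on $\mathcal W_j$ satisfies $T_{j+1}=2T_j+O(Jt_j)$. Hence

$$T_j=O(J^2t_j),\qquad T_J=O(1/J). \tag{10}$$

A *register* is a group of 36 strands whose $z$-values have average 1 at every node. It is *at rest with value $X$* if all its strands equal $(X,1)$. A register can remain at rest during a step, and its value then becomes $(1-\theta)X+\theta$. The next lemma shows that a new value can be written in one block.

**Lemma 4.2** *There is an absolute constant $C_0$ with the following property. Consider a block of level $j$, and let $X>0$, $X'\ge C_0t_j$, and $\kappa\in\{1,2\}$. A register can pass from rest with value $X$ to rest with value $X'$ so that its $z$-vector after the first step is $e+\kappa q$, where $q=(0.1,-0.1,0,\dots,0)^T$. Moreover, $z\le8$ and $x=O(X+X')$ throughout, and $w=\Omega(t_j^2/X')$ after the first node.*

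**Proof.** In the first two steps let the $z$-vector be $e+\kappa q$ and then $e$. Divide the remaining steps into 36 rounds of five. Put $t=t_j$ and $a=2-t$. In round $i$, strand $i$ has the $z$-values $1,a,a^2,a^3,\delta_i,1$, where $0<\delta_i\le1$. The other strands share the $z$-value that makes the average 1.

By (7), the $x$-values of strand $i$ after the five steps are

$$t,\quad t/a,\quad t/a^2,\quad x'=t(a^{-1}+a^{-3}-\delta_ia^{-5}),\quad X_i=ax'+(t-x')/\delta_i ,$$

whatever its earlier value. Since $0.58t\le x'\le0.68t$, any $X_i\ge2t$ is obtained with some $\delta_i\asymp t/X_i$.

Outside its own round, a strand has $z\in[0.8,1.2]$ and the coefficient of $x_u$ in (7) lies in $[0.6,1.2]$. Its $x$-value therefore stays positive and is $\Omega(t)$ after each such step. The final value of strand $i$ is $c_iX_i+c_i't$, where $c_i\asymp1$ and $0\le c_i'=O(1)$ depend only on $\delta_{i+1},\dots,\delta_{36}$. For $C_0$ large we can thus choose $X_{36},X_{35},\dots,X_1\asymp X'$ in turn so that all final values equal $X'$. The stated bounds follow. $\square$

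We now program the counter. The numbers $m_v$ below will be the sums of the products in the motor.

**Lemma 4.3** *There are $O(J^2)$ registers on the walk $\mathcal W_J$, initially at rest with value 1, and numbers $m_v\asymp J^{15}\theta_v$ on the nodes of $G$, with the following properties.*

(i) *The value of $Q$ for the registers at two times depends only on the nodes $k,l$ of $G$ visited at these times. Denoting it by $Q^r(k,l)$, we have $Q^r(k,l)=O((m_k+m_l)/J)$.*

(ii) *$m_{D_J}=p$, and on every edge $u\to v$*

$$m_v=(1-\theta_u)m_u+p\theta_u-Q^r(u,v). \tag{11}$$

*In particular, $m_v=(1+O(1/J))m_u$.*

(iii) *If $v,v'$ are siblings, then $Q^r(v,v')$ is positive and $\Omega(J^{12}\theta_v)$.*

**Proof.** Each level $j<J$ has one register called its *bit* and $J$ registers called its *stores*. To *clear* a register in a block of level $j$ means to write the value $C_0t_j$. Every block of level $j$ clears all registers of lower levels. In addition:

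- the $i$th block of the descent writes a value in the $i$th store;
- the return writes a value in the bit;
- the first block of the ascent clears the bit, and the other $J$ blocks clear the stores, one each.

We use $\kappa=2$ for the bit in the return and $\kappa=1$ otherwise. Registers that are not being written remain at rest. By (10), during $\mathcal W_{j+1}$ a register of level at most $j$ has value $O(J^3t_j)$ whenever it is at rest and was last cleared or has never been written.

Define $m$ along the walk by (11). Consider a part of the walk and a set of registers, with $d$ strands in all, that includes those written in this part. Let $\Sigma$ be $m$ plus the sum of their products. By (6),

$$\Sigma_{\rm end}-\Sigma_{\rm start}=\Big(1-\prod(1-\theta)\Big)(p+d-\Sigma_{\rm start}), \tag{12}$$

whatever values are written.

In the $i$th block of the descent, give the store the value that makes $m=(2-i/J)M_j$ at the end of the block. By (12) this value is $M_j/(36J)+O(pt_j)$, so Lemma 4.2 applies. The descent takes $m$ from $M_{j+1}$ to $M_j$.

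Next apply (12) to the first copy of $\mathcal W_j$ followed by the return, with the bit and all registers of lower levels. Here $\Sigma_{\rm start}\le p/2+O(J^2)$, so the right-hand side is $\Omega(pt_j)$ and $O(pJ^2t_j)$. In the return, write in the bit its value at the start of this part plus $1/36$ of that amount. The lower registers end with the values they started with, so $m$ returns to $M_j$.

Thus for $j<J$, every visit to $D_j$ finds $m=M_j$ and the registers of levels below $j$ at the value $C_0t_j$. Only these registers are written in $\mathcal W_j$, so they and $m$ behave identically in all copies of $\mathcal W_j$. Consequently $m$, and the states of the registers being written, depend only on the node of $G$.

If a register is at rest at one of two times and in the state $(x,z)$ at the other, it contributes $x^T(z-e)$ to $Q$, because $e^T(z-e)=0$. Its resting value is therefore irrelevant, and $Q^r$ is well defined. In a block of level $j$, the $x$-values of the registers being written have sum $O(M_j/J)$, and $z\le8$.

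By (12), $m=(1+O(1/J))M_j$ at $U_j$. Each block of the ascent adds to $m$ a nonnegative amount $O(M_j/J)$, up to an error $O(pt_j)$. Inside a block, $m$ varies by $O(M_j/J)$. Hence $m\asymp M_j$ on level $j$, and (i) and (ii) follow.

Finally, let $v$ and $v'$ be the successors of $U_j$ in the return and in the ascent. Only the bit contributes to $Q^r(v,v')$. Its values at the two corresponding visits to $U_j$ are $X=O(J^3t_j)$ and $X'=\Omega(pt_j)$. By (7),

$$Q^r(v,v')=(X'-2X)\|q\|^2,$$

which proves (iii). $\square$

### 4.3 The motor

The strands of the motor are defined on $G$ itself, so only $O(J^4)$ equations are needed to cancel $Q^r$ along the whole walk. We first describe these strands up to constant factors.

A *template* assigns a positive pair $(a_v,b_v)$ to each node, equal to $(1,1)$ at all but at most 20 nodes. It stands for the values $\tilde x_v=a_v\theta_v/10$ and $\tilde z_v=b_v$. A template is *valid* if its products satisfy (8) and, on every edge $u\to v$, a designated cross product is $\asymp s_u$.

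**Lemma 4.4** *For each valid template there is a strand on $G$ with $x_v\asymp\tilde x_v$ and $z_v\asymp\tilde z_v$, and with $w_v=\tilde x_v\tilde z_v$ at the exceptional nodes. If the exceptional nodes and the designations are fixed, the strand depends continuously on the template.*

**Proof.** Use the products of the template and let the designated cross products lead. This gives a ratio $x_v/x_u\asymp\tilde x_v/\tilde x_u$ on each edge. Set $x=\tilde x$ at the ends of all blocks. The product of the ratios along a block is then wrong by a bounded factor, which we correct as follows.

Choose five consecutive interior nodes of the block that are not exceptional, and call them $0,\dots,4$. They have a common step-length $t$, and either cross product may be designated on the four edges between them. Let $x_vz_u$ lead on the first two edges and $z_vx_u$ on the last two. Allow $w_1$ and $w_3$ to vary in $(0,t/10]$. The product of the four ratios is $g(w_1)/g(w_3)$, where

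$$g(w_1)=\lambda_{01}\lambda_{12}/w_1\asymp t^2/w_1$$

and $\lambda_{01},\lambda_{12}$ are the larger roots on the first two edges.

The function $g$ is continuous and strictly decreasing. Indeed, $\lambda_{01}$ decreases as $w_1$ grows. So does $\rho=\lambda_{12}/w_1\ge5$, since it is the larger root of $w_1(\rho-2+t)+w_2/\rho=t$. Lowering one of $w_1,w_3$ by a bounded factor therefore makes the correction, and the amount depends continuously on the template. $\square$

Let $R=J^7$. For a node $k$, let $Z_k$ consist of the successors of $k$ and the neighbors, other than $k$, of its predecessors. Order each pair of distinct nodes that are neither adjacent nor siblings as $(k,l)$, as follows. If a directed path of two edges joins them, then $k$ is its first node. Otherwise $\theta_k\ge\theta_l$. We call these ordered pairs *ordinary*. They satisfy $l\notin Z_k$ and $\theta_l=O(\theta_k)$.

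Assume that $\gamma\le t_1/10$. We use five kinds of templates.

| Template | Exceptional pairs $(a_v,b_v)$ |
|---|---|
| neutral | none |
| blocker at $l$ | $(10\gamma/\theta_l,1)$ at $l$ |
| pulse at $l$ | $(1/R,R)$ at $l$; $(1/R,1)$ at the neighbors of $l$ |
| link $(k,l)$, for an ordinary pair | those of the pulse at $l$; $(Y,1)$ at $k$; $(1,J^{-20})$ at the predecessors of $k$ |
| carrier at $k$ | $(10\nu/(R\theta_k),R)$ at $k$; $(1/R,R\epsilon)$ at the predecessors of $k$; $(1/R,R)$ on $Z_k$; $(1/R,1)$ at the remaining neighbors of $Z_k$ |

The parameters range over

$$1\le Y\le J^9,\qquad (1-1/J)m_k\le\nu\le m_k,\qquad J^{-20}\le\epsilon\le J^{-31/2}.$$

All these templates are valid. Their products are at most $\theta_v/10$, except at the node $k$ of a link or carrier, where $w_uw_k=o(\theta_u^2)$ for each predecessor $u$. Together with (9), this gives (8). The designated cross product takes

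- its $x$ from $k$, on an edge leaving $k$;
- its $x$ from a predecessor of $k$, on an edge meeting that predecessor;
- its $z$ from a node with $b=R$, on any other edge meeting such a node.

On each remaining edge both ends have $b=1$ and at least one has $a=1$; we take $x$ from such an end. For the neutral template we always take $x$ from the tail, so the neutral strand has equal states at siblings.

**Lemma 4.5** *There is a family of $p$ strands on $G$, obtained from these templates and containing a blocker and three pulses at every node, such that $\sum w_k=m_k$ and $Q(k,l)+Q^r(k,l)=0$ for all nodes $k,l$.*

**Proof.** Take the blockers and pulses, one carrier at every node, and one link for every ordinary pair. These are $O(J^4)$ strands. Add copies of the neutral strand until there are $p$ strands. In each pair of siblings let the parameter $\epsilon$ of one carrier vary, and fix $\epsilon=J^{-20}$ for all other carriers.

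We need one estimate, valid for all parameter values. Let $k,l$ be nodes, possibly equal. Omit the neutral strands, the carrier at $k$, and the link $(k,l)$ if there is one. The remaining strands satisfy

$$\sum x_kz_l=O(J^{11}\theta_k). \tag{13}$$

Indeed, each of the $O(J^2)$ links $(k,l')$ contributes $O(J^9\theta_k)$, and every other strand contributes $O(R\theta_k)$. The neutral strands add $O(J^{12}\theta_k)$. Both amounts are $o(m_k/J)$.

We now match one equation to each parameter and check its sign at the ends of the parameter range.

*(a) The equation $\sum w_k=m_k$ and the parameter $\nu$ of the carrier at $k$.* This carrier has $w_k=\nu$. The other strands add a positive amount $o(m_k/J)$. So the sum is too small at the lower end and too large at the upper end.

*(b) The equation of an ordinary pair $(k,l)$ and the parameter $Y$ of its link.* Write

$$Q(k,l)=\sum w_k+\sum w_l-\sum(x_kz_l+x_lz_k).$$

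At $Y=J^9$ the link has $x_kz_l\asymp J^{16}\theta_k\asymp Jm_k$, so $Q+Q^r<0$.

At $Y=1$ this term is $O(R\theta_k)$. The carrier at $k$ has $x_kz_l=O(m_k/R)$. The carrier at $l$ has $x_lz_k=O(m_l/R)$ unless $k\to u\to l$ for some $u$. In that case its cross product $z_lx_u$ leads and $w_uw_l=o(\theta_u^2)$, so by (5) and (9)

$$x_lz_k=\nu\,\frac{z_kx_u}{z_lx_u}\le m_l\,\frac{1.2\,\theta_k}{(1-o(1))\theta_u}\le(1.8+o(1))m_l ,$$

while $m_k+m_l=(2+o(1))m_l$. In either case (13) and Lemma 4.3(i) give $Q+Q^r>0$.

*(c) The equation of siblings $v,v'$ and the parameter $\epsilon$ of the carrier at $v$.* Let $u$ be their predecessor. Subtracting the two instances of (5) shows that each strand contributes

$$-(z_u/x_u)(x_v-x_{v'})^2$$

to $Q(v,v')$. For the carriers at $v$ and $v'$ this has absolute value $\asymp\epsilon J^{30}\theta_v$. The neutral strands contribute zero, and the others contribute $O(J^{11}\theta_v)$ by (13). By Lemma 4.3, $Q^r(v,v')$ is positive, $\Omega(J^{12}\theta_v)$, and $O(J^{14}\theta_v)$. Hence $Q+Q^r$ is positive at $\epsilon=J^{-20}$ and negative at $\epsilon=J^{-31/2}$.

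The Poincaré–Miranda theorem gives parameters that satisfy all these equations. For adjacent nodes, $Q+Q^r=0$ then follows from (6) and (11). For equal nodes both terms vanish. $\square$

### 4.4 Starting iterates

We attach to $G$ a path $0\to1\to2\to3=D_J$ with step-lengths $1/2,1/2,1$, and put $W=1/\sigma$. A *starting strand* is a strand on this path with $w_0=W$ and $w_3=1$. It extends to $G$ as a constant. By (6), it has $Q(2,3)=0$. The next lemma shows that the other five entries of $Q$ on the path can be prescribed.

**Lemma 4.6** *Every $\bar Q\in\mathbf R^5$ is the vector of these five entries for some family of $O(1+\|\bar Q\|)$ starting strands, all of whose values are $\asymp1$.*

**Proof.** Let $\Delta x,\Delta z\in\mathbf R^3$ be the increments of a starting strand. Their third components have product zero. Exchanging $x$ and $z$, or rescaling them reciprocally, does not change $Q$. Up to these operations we therefore have $z_0=1$ and $z_3=z_2$. Then $x$ is given by (7), with $x_3=1/z_2$, and $(z_1,z_2)$ ranges over a connected open set.

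We first show that the vectors $Q$ of single strands positively span $\mathbf R^5$. Otherwise there is a symmetric matrix $H\ne0$, with $H_{33}=0$, such that $\Delta x^TH\Delta z\ge0$ for all starting strands.

At $z_1=z_2=1$ we have $\Delta z=0$ and $\Delta x=-(W-1)\pi$, where $\pi=(1/2,1/4,1/4)^T$. Varying $z_1$ and $z_2$ gives

$$(H\pi)_1=(H\pi)_2=0. \tag{14}$$

As $z_2\to0$ with $z_1\in(0,1]$ fixed, $\Delta x/x_3\to(0,0,1)^T$ and $\Delta z\to(z_1-1,-z_1,0)^T$. Hence $H_{13},H_{23}\le0$. Next let $z_1=z_2\to0$, and take the last step with $x_3=x_2$ and $z_3=1/x_2$ instead. Then $\Delta x/x_2\to(0,1,0)^T$ and $\Delta z\to(-1,0,0)^T$, so $H_{12}\le0$. By (14), $H_{11},H_{22}\ge0$.

Finally take $z_1=1+\eta$ and $z_2=z_3=1$. Then $x_2=(\frac32-z_1)(\frac32-z_1^{-1})W+\frac34$ changes only by $O(\eta^2)$, so

$$\Delta z=(\eta,-\eta,0)^T,\qquad \Delta x=-(W-1)\pi-W\Delta z+O(\eta^2).$$

This gives $H_{11}-2H_{12}+H_{22}\le0$. These three entries therefore vanish, and (14) gives $H=0$, a contradiction.

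So finitely many strands have vectors $Q_1,\dots,Q_r$ that positively span $\mathbf R^5$. The map $(z_1,z_2)\mapsto Q$ vanishes at $(1,1)$ and its domain is connected, so its partial derivatives also span $\mathbf R^5$. By the inverse function theorem, sums of five strands from a fixed compact set fill a closed ball, say with center $Q^*$ and radius $\rho>0$.

Fix an integer $N\ge\sum\|Q_i\|/\rho$. Write $\bar Q-NQ^*=\sum\alpha_iQ_i$ with $0\le\alpha_i=O(1+\|\bar Q\|)$, and take $\lfloor\alpha_i\rfloor$ copies of the $i$th strand. What remains of $\bar Q$ is $N$ times a point of the ball, and $5N$ further strands supply it. $\square$

We can now assemble the sequence.

**Proposition 4.1** *There is an absolute constant $C_1$ such that, for large $J$ and $0<\gamma\le2^{-J}J^{-C_1}$, the walk $0\to1\to2\to\mathcal W_J$ carries a family of at most $J^{C_1}$ strands with the following properties.*

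(i) *$Q\equiv0$, and all products at node 0 equal $W$.*

(ii) *At every later node, the smallest product is exactly $\gamma$ times the average product.*

(iii) *During each step, the derivative of $\sum(w(\theta)-1)^2$ is at most $J^{C_1}$.*

**Proof.** Keep the registers at rest on the new edges, starting with value $W$. Their value at node 3 is then 1, as required.

Extend each motor strand backward by prescribing its products, with $w_0=W$, and letting $z_vx_u$ lead on all three edges. Then

$$x_u\asymp\frac{1+w_u}{z_v},\qquad z_u\asymp\frac{w_u}{1+w_u}\,z_v. \tag{15}$$

For every motor strand, $z_3$ and $1/z_3$ are polynomially bounded and $w_3\le p$. For strands other than the pulses take $(w_1,w_2)=(1/2,1/(4p))$. Their new values are polynomially bounded.

Label the three pulses at a node $l$ as $(a,l)$, $a=0,1,2$. Give each its own parameter $Y\ge1$, and take

$$(w_1,w_2)=\Big(\frac1{2Y},\frac12\Big),\quad\Big(\frac12,\frac1{2Y}\Big),\quad\Big(\frac1{16Y},Y\Big)\qquad\text{for }a=0,1,2,$$

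respectively. All these choices satisfy (8). By (15), pulse $(a,l)$ has $x_a\asymp Y/z_3$. At the other new nodes $u$ it has $x_u=O(Y/z_3)$ if $u<a$, and $x_u=O(1)$ if $u>a$. Its new $z$-values are $O(R)$.

For $a\in\{0,1,2\}$ and $l\in G$, the motor and the registers together have

$$Q(a,l)=\sum w_a-\Phi(a,l),\qquad \Phi(a,l)=\sum(x_az_l+x_lz_a)-m_l-Q^r(D_J,l),$$

where the sums are over the motor. Apart from the terms $x_az_l$ of the pulses, $\Phi$ is polynomially bounded independently of the parameters $Y$.

Let $\Lambda_2$ be a sufficiently large fixed power of $J$, and let $\Lambda_1=J^4\Lambda_2$ and $\Lambda_0=J^4\Lambda_1$. Let the parameter of pulse $(a,l)$ range over $[1,\,z_3J\Lambda_a/R]$. At the upper end, this pulse contributes $\asymp J\Lambda_a$ to $\Phi(a,l)$. At the lower end it contributes $O(R)$. The other pulses $(a,l')$ contribute $O(J^3\Lambda_a/R)$ in all. The pulses $(a',l')$ contribute $O(J^3\Lambda_{a'})$ if $a'>a$, and $O(J^2R)$ if $a'<a$.

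Thus $\Phi(a,l)-\Lambda_a$ is negative at the lower end and positive at the upper end. By the Poincaré–Miranda theorem we can make all these differences zero. Then $Q(a,l)$ does not depend on $l\in G$.

Put $\bar w_1=(W+1)/2$ and $\bar w_2=(W+3)/4$. Add two starting strands with $z_0=1$ and with $(w_1,w_2)$ equal to $(\gamma\bar w_1,1/2)$ and $(1/2,\gamma\bar w_2)$. Let $z_vx_u$ lead on the edge entering the small product, and $x_vz_u$ on the edge leaving it. All their values are then $O(1)$.

The family now has $Q(2,3)=m_{D_J}-p=0$, and its other five entries on the nodes $0,\dots,3$ are polynomially bounded. Cancel them with Lemma 4.6. Since starting strands are constant on $G$, we obtain (i).

By (6), the average product is $\bar w_1$ at node 1, $\bar w_2$ at node 2, and 1 afterwards. Each of these nodes has a product equal to $\gamma$ times the average. All other products are at least $2^{-J}$ divided by a polynomially bounded quantity. This proves (ii) for large $C_1$.

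During a step $u\to v$, a strand has

$$w(\theta)=(1-\theta)w_u+\theta+(\theta/\theta_u)^2\big(w_v-(1-\theta_u)w_u-\theta_u\big).$$

For resting registers and constant strands, $(w(\theta)-1)^2$ is nonincreasing. For all other strands, $w_u/\theta_u$ and $w_v/\theta_u$ are polynomially bounded, and hence so are $w(\theta)$ and its derivative on $[0,\theta_u]$. This proves (iii). $\square$

## 5 Complexity Bounds

### 5.1 The lower bound

It remains to make the line search choose the prescribed step-lengths. We do so by adding independent variables that make the proximity measure decrease throughout each step.

**Theorem 5.1** *There is an absolute constant $C$, and for each $\sigma\in(0,1)$ there is a $\gamma_0>0$, such that the following holds. For every $\gamma\in(0,\gamma_0]$ and every $n\ge(\log(1/\gamma))^C$, there is a problem (1) with real data and $n$ variables, and a point on its central path, from which Algorithm 3.1 takes at least*

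$$\frac{1}{\gamma\,(\log(1/\gamma))^{C}}$$

*steps for every $\beta\in(0,1)$. The same is true for the damped version.*

**Proof.** Let $J$ be the largest integer with $2^{-J}J^{-C_1}\ge\gamma$. Proposition 4.1 and Lemma 4.1 give a problem $P_1$ and a sequence of more than $2^J$ Newton steps. We take the direct sum of $P_1$ with copies of two fixed problems $P_2$ and $P_3$. Each starts with all products equal to $W$ and follows its own Newton directions with the same step-lengths. Let $\phi(\theta)$ denote $\|w(\theta)-e\|^2$ for the problem under discussion.

To define $P_2$, fix a small $\delta\in(0,1/10]$ and take two strands on the nodes $0,\dots,3$. The first has $z=1$ at nodes $0,1,2$, so that $w_2=\bar w_2>1$, and it has $w_3=1+\delta$. This is possible once $4\bar w_2(1+\delta)\le(1+\bar w_2)^2$. The second has $(w_1,w_2,w_3)=(1/2,1/2,1-\delta)$. Together they have $Q(2,3)=0$. Complete them by Lemma 4.6 and apply Lemma 4.1.

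In the third step, (2) gives

$$\phi'(1)=4\delta\,(1/2-\bar w_2+4\delta)<0$$

for $P_2$. So $\phi'\le-\eta$ on $[1-\eta,1]$ for some constant $\eta>0$. Elsewhere in the first three steps $\phi'$ is bounded.

After the third step, $P_2$ has $\|w-e\|=2\delta$. As long as $\|w-e\|\le2\delta$, (3) gives $\|h\|\le\|w-e\|$. For $0\le\theta\le J^{-3}$, (2) then gives

$$(1-2\theta)\|w-e\|\le\|w(\theta)-e\|\le\|w-e\|,\qquad \phi'(\theta)\le-\|w-e\|^2 .$$

By (10), $P_2$ therefore stays strictly feasible, with products at least $4/5$, and has $\phi'\le-\delta^2$ in all later steps.

The problem $P_3$ is to minimize one nonnegative variable, so $z=1$ and $\phi'(\theta)=-2(1-\theta)(w-1)^2\le0$. This is bounded away from zero in the first two steps, and on $[0,1-\eta]$ in the third.

By Proposition 4.1(iii), $O(J^{C_1})$ copies of $P_2$, and then $O(J^{C_1})$ copies of $P_3$, make $\phi$ strictly decreasing throughout every step for the direct sum. Further copies of $P_3$ bring the number of variables to $n$. The starting point is central and gives $\mu=\sigma W=1$. All summands have the same average product at all times. So all the points lie in $\mathcal F_\gamma$, and each point after the first has a coordinate with $w_i=\gamma\bar w$.

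Consider a step with prescribed length $\theta_k\le1$. For some coordinate, the quadratic (4) is nonnegative at 0 and vanishes at $\theta_k$. This forces $h_i<0$, so it is negative for $\theta>\theta_k$. Longer steps are therefore infeasible.

Negative steps are not chosen either. At the starting point, $\phi(\theta)=n(W-1)^2(1-\theta)^2+\theta^4\|h\|^2$, which exceeds $\phi(0)$ for $\theta<0$. At a later point, take a coordinate with $w_i=\gamma\bar w<1$. If it remains strictly feasible for some $\theta<0$, then

$$0<z_ix_i(\theta)+x_iz_i(\theta)=2w_i+\theta(1-w_i).$$

By (2) we get $|\theta|h_i<1/2<1-\gamma$, so (4) is negative.

Hence $\theta_k$ is the unique result of the line search in both versions. The algorithm does not stop at any of these points, since $\|w-e\|>1$ there. Indeed, this norm is $\sqrt n(W-1)$ at the start, and afterwards two products are at most $\gamma W$.

Finally, $J\le\log(1/\gamma)$ and $2^{J+1}(J+1)^{C_1}>1/\gamma$. The theorem follows with $C=C_1+1$. $\square$

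**Corollary 5.1** *Fix $\sigma,\beta\in(0,1)$ and allow real data.*

(i) *The length of a centering phase from a central point is not $O(n^a\gamma^{-b})$ for any $a$ and any $b<1$.*

(ii) *For every large $n$ there is a problem with $n$ variables, and a central point, from which the phase takes $O(n)$ steps with $\gamma=1/2$, and at least $2^{n^{1/C}}/n$ steps with $\gamma=2^{-n^{1/C}}$.*

**Proof.** Both lower bounds follow from Theorem 5.1. The upper bound follows from (45) and (46) in [6], since the initial proximity is $\sqrt n(1/\sigma-1)$. $\square$

### 5.2 An upper bound in fixed dimension

We now consider the damped version, from any point of $\mathcal F_\gamma$, with $n\ge2$. Scale so that $\mu=1$, and let

$$K=n/\sigma,\qquad c_*=1/(4K^3),\qquad T=1+2\ln(K/\beta).$$

All iterates satisfy $n\le e^Tw\le K$. Hence $\gamma\le w_i\le K$ and $\|w-e\|\le K$.

**Lemma 5.1** *Each step has length at least $c_*\min_iw_i$, and the step-lengths have sum at most $T$.*

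**Proof.** The expression (4), divided by $\theta^2$, decreases on $(0,1]$. So the feasible step-lengths form an interval, which contains $[0,\min(1,(1-\gamma)/\|h\|)]$.

Let $g(\theta)=w(\theta)-e=(1-\theta)g(0)+\theta^2h$. Differentiation shows that $\|g(\theta)\|$ decreases while $\theta\le1/2$ and $\theta\|h\|\le\|g(0)\|/8$. With (3), this proves the first claim.

At the chosen step we have $g(\theta)^Tg'(\theta)\le0$. Since $\theta g'(\theta)=2g(\theta)-(2-\theta)g(0)$, it follows that $\|g(\theta)\|\le(1-\theta/2)\|g(0)\|$. The proximity exceeds $\beta$ before every step, which proves the second claim. $\square$

Put $E=\gamma^{-2^{-n-1}}$ and $E_j=\gamma E^{3\cdot2^{j-1}-2}$ for $1\le j\le n$. Then

$$E_1=\gamma E,\qquad E_n\le1,\qquad EE_j=\sqrt{\gamma E_{j+1}}\le E_{j+1}.$$

Let $S_j$ be the sum of the $j$ smallest products. Call the index $j$ *deficient* if $S_j<E_j$; the index $n$ never is. Call a step *$j$-long* if $\theta>c_*EE_j$. The next lemma shows that shorter steps repair deficiencies. A superscript $+$ denotes a value after the step.

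**Lemma 5.2** *Let $E\ge2$ and $j<n$. If $j+1$ is not deficient and the step is not $j$-long, then $S_j^+\ge\min(S_j+\theta/4,\ E_j)$.*

**Proof.** Suppose that $S_j^+<E_j$. Let $I$ index the $j$ smallest products after the step, and put $S=\sum_{i\in I}w_i$ and $\omega=\min_{i\notin I}w_i$. By (2),

$$S_j^+\ge(1-\theta)S+\theta-\theta^2\sum_{i\notin I}h_i\ge(1-\theta)S+\theta-\frac{\theta^2}{16c_*\omega}. \tag{16}$$

Since $\omega\ge\gamma$, the last fraction is at most $c_*E_{j+1}/16$. Also $E_j\le E_{j+1}/8$ and $\theta\le1/2$. Hence $S\le E_{j+1}/2$.

It follows that $\omega\ge S_{j+1}-S\ge E_{j+1}/2$, so the last fraction in (16) is in fact at most $\theta/8$. As $S\le1/2$, we obtain $S_j^+\ge S+\theta/4\ge S_j+\theta/4$. $\square$

**Theorem 5.2** *From any point of $\mathcal F_\gamma$, the damped version of Algorithm 3.1 takes*

$$O\Big((n/\sigma)^7\,\ln\frac{n}{\sigma\beta}\;\gamma^{-(1-2^{-n-1})}\Big)$$

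*steps, with an absolute implied constant.*

**Proof.** If $E<2$, the claim follows from Lemma 5.1. Assume that $E\ge2$. Define the *rank* of an iterate as its largest deficient index, or 0 if there is none. By Lemma 5.1, at most $T/(c_*\gamma E)$ steps start at rank 0.

Fix $j$ with $1\le j<n$. The number $L_j$ of $j$-long steps is at most $T/(c_*EE_j)$. By Lemma 5.2, a step from rank at most $j$ to rank $i>j$ is $i$-long, and hence $j$-long. So at most $1+L_j$ steps go from rank above $j$ to rank at most $j$.

Consider the maximal runs of consecutive steps that start at rank at most $j$ and are not $j$-long. There are at most $2+2L_j$ such runs. Within a run, $S_j$ grows by at least $c_*\gamma/4$ per step until it reaches $E_j$, and it then stays at least $E_j$. A run thus contains at most $5E_j/(c_*\gamma)$ steps from rank $j$.

Since $EE_j\le1$, the number of steps from rank $j$ is at most

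$$L_j+(2+2L_j)\frac{5E_j}{c_*\gamma}=O\Big(\frac{T}{c_*^2\gamma E}\Big).$$

Summing over $j$ completes the proof. $\square$

## 6 Conclusions

The factor $1/\gamma$ in the complexity bound for the Modified LSSN algorithm is attained up to polylogarithmic factors, over real data and from a point on the central path. Polylogarithmically many variables suffice. For the damped version the dimension must grow: by Theorem 5.2, a phase as long as the one in Theorem 5.1 requires $n\ge(1-o(1))\log\log(1/\gamma)$.

Several questions remain. We have not shown that the product $n/\gamma$ is attained, nor determined the best exponent for a given $n$. We give no bound on the bit length of the data. The construction uses a fixed target, so it does not cover long-step methods that change the target at every iteration. Finally, our constants are large, and the example makes no prediction about values of $\gamma$ used in practice.

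## References

[1] ALLAMIGEON, X., BENCHIMOL, P., GAUBERT, S., and JOSWIG, M. Log-barrier interior point methods are not strongly polynomial. SIAM Journal on Applied Algebra and Geometry, 2, pp. 140–178, 2018.

[2] ALLAMIGEON, X., DADUSH, D., LOHO, G., NATURA, B., and VÉGH, L. A. Interior point methods are not worse than Simplex. arXiv:2206.08810, 2022.

[3] ALLAMIGEON, X., GAUBERT, S., and VANDAME, N. No self-concordant barrier interior point method is strongly polynomial. arXiv:2201.02186, 2022.

[4] DEZA, A., NEMATOLLAHI, E., and TERLAKY, T. How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds. Mathematical Programming, 113, pp. 1–14, 2008.

[5] FRIEDMANN, O. An exponential lower bound for the parity game strategy improvement algorithm as we know it. Proceedings of the 24th IEEE Symposium on Logic in Computer Science, pp. 145–156, 2009.

[6] GONZÁLEZ-LIMA, M. D., TAPIA, R. A., and POTRA, F. A. On effectively computing the analytic center of the solution set by primal-dual interior-point methods. SIAM Journal on Optimization, 8, pp. 1–25, 1998. Numbered items are cited from the manuscript of August 14, 1996.

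[7] KLEE, V., and MINTY, G. J. How good is the simplex algorithm? Inequalities III, O. Shisha editor, pp. 159–175. Academic Press, New York, 1972.

[8] KOJIMA, M., MIZUNO, S., and YOSHISE, A. A primal-dual interior point algorithm for linear programming. Progress in Mathematical Programming, N. Megiddo editor, pp. 29–47. Springer-Verlag, New York, 1989.

[9] KULPA, W. The Poincaré–Miranda theorem. American Mathematical Monthly, 104, pp. 545–550, 1997.

[10] MASCARENHAS, W. F. The BFGS method with exact line searches fails for non-convex objective functions. Mathematical Programming, 99, pp. 49–61, 2004.

[11] MIZUNO, S., TODD, M. J., and YE, Y. On adaptive-step primal-dual interior-point algorithms for linear programming. Mathematics of Operations Research, 18, pp. 964–981, 1993.

[12] TODD, M. J., and YE, Y. A lower bound on the number of iterations of long-step primal-dual linear programming algorithms. Annals of Operations Research, 62, pp. 233–252, 1996.

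[13] WRIGHT, S. J. Primal-Dual Interior-Point Methods. SIAM, Philadelphia, 1997.

[14] YE, Y., TODD, M. J., and MIZUNO, S. An $O(\sqrt nL)$-iteration homogeneous and self-dual linear programming algorithm. Mathematics of Operations Research, 19, pp. 53–67, 1994.
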